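# Reward from a Bounded Designer: Secrecy and Conversation Express Every Rational Goal with Bounded Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov rewards express only a finite-dimensional family of goals, and most other goals seem to need a designer who remembers the whole history. We show that this memory is unnecessary if the designer's state is secret and the agent may talk to the designer, at any length, between transitions. For policies that do not condition on past rewards, a finite-state designer can express a goal exactly, in every environment, if and only if the goal satisfies the von Neumann–Morgenstern axioms and the loss from a single transition is bounded. Twenty bits of memory always suffice when the designer's coins may have real-valued biases. For computable goals, finitely many states and fair coins suffice. For discounted sums of bounded history-dependent rewards, one visible reward at the end of an episode is enough, and the memory needed in the worst case is logarithmic in the horizon. These results concern expressivity: the conversations they use are extremely long.

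## 1 Introduction

Sutton's *reward hypothesis* holds that any goal can be understood as maximizing the expected cumulative sum of a scalar signal (Sutton, 2004). Something has to produce that signal. If reinforcement learning is to yield agents more capable than their designers, the producer will often be far weaker than the agent it rewards. It therefore matters which goals a weak designer can express.

Bowling et al. (2023) model a goal as a preference over distributions of histories. They observe that the von Neumann–Morgenstern (vNM) axioms already supply a reward, namely the change in utility caused by each transition. They set this reward aside because computing it can require the entire history, which a bounded observer cannot store. Their Markov Reward Theorem adds a fifth axiom, Temporal $\gamma$-Indifference, under which reward and discount depend on the last transition alone. The goals that remain are described by two numbers per transition. Hyperbolic discounting is excluded, and so is fairness between two objectives. Giving the designer a finite-state machine, as they suggest, recovers neither example (Proposition 4.3).

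We show that a bounded designer can *pay* the reward that it cannot *compute*. The hypothesis concerns expected reward, and it concerns an agent that maximizes. The designer can therefore leave memory and computation to the agent, and arrange that an accurate account of the past is the agent's most profitable one. This takes two ingredients: the designer keeps its state secret, and the agent may send it messages between transitions. In this setting we prove the following.

1. A finite-state designer expresses a goal exactly if and only if the goal satisfies the vNM axioms and a weak new axiom, Bounded Loss. With real-valued coin biases, fewer than $2^{20}$ states suffice for every such goal (Theorem 4.1). Computable goals need only fair coins (Theorem 4.2). Here, as in the formal model of Bowling et al., policies do not take past rewards as input.
2. Both ingredients are needed. Without either one, only utilities of finite linear dimension can be expressed (Proposition 4.3).
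3. For discounted sums of bounded history-dependent rewards, no reward needs to be hidden. A single reward at the end of the episode suffices, and we determine the worst-case number of memory bits up to a constant factor (Theorem 5.1).
4. When episodes are repeated, a twenty-bit designer also conveys constrained and risk-sensitive goals in the long run, although these violate the vNM axioms (Corollary 7.1).

We place no computational limit on the agent, and we make no claim about efficient learning.

## 2 The Reward Hypothesis for a Bounded Designer

We keep the account of goals given by Bowling et al. (2023) and make their bounded observer precise.

### 2.1 Goals and Policies

Let $\mathcal O$ and $\mathcal A$ be finite sets of observations and actions, and let $\mathcal T=\mathcal O\times\mathcal A$ be the set of transitions. Write $\mathcal H_n=\mathcal T^n$, let $\mathcal H$ be the set of all finite histories, and let $\varepsilon$ be the empty history. A *goal* is a binary relation $\succsim$ on the set $\Delta(\mathcal H)$ of finitely supported distributions.

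An environment $e:\mathcal H\to\Delta(\mathcal O)$ and a policy $\pi:\mathcal H\times\mathcal O\to\Delta(\mathcal A)$ induce a distribution $D^\pi_n$ on $\mathcal H_n$. The goal ranks $\pi_1\succsim_g\pi_2$ when $D_n^{\pi_1}\succsim D_n^{\pi_2}$ for all large $n$. For a function $u:\mathcal H\to\mathbb R$, we write $u(A)$ for its expectation under $A$.

### 2.2 Designers and Conversations

**Assumption 1 (Bounded Designer).** A designer has finite sets of states, messages, replies and real rewards, and an initial distribution over states. Its inputs are transitions and messages. On each input it draws a new state, a reply and a reward from a distribution that depends only on that input and its current state.

The designer has no clock and no model of the environment. It sees each transition once.

**Assumption 2 (Conversations).** After each transition, the agent may send any number of messages, one at a time, and sees the replies. We call this a *conversation*. The environment waits during a conversation, and messages are not part of the history.

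A *talking policy* $\sigma$ chooses actions, messages and when to stop talking. Its choices may be random, and may depend on all past observations, actions, messages and replies. They do not depend on the designer's state or on the rewards. We consider only *admissible* talking policies, for which each conversation ends almost surely and the sum of its absolute rewards has finite expectation.

Let $D_n^\sigma$ be the distribution of the first $n$ transitions. Let $V_n^\sigma$ be the expected sum of all rewards up to the end of the $n$th conversation. A *reporting rule* $\rho$ governs only the talking, so a policy $\pi$ and a rule $\rho$ combine into a talking policy $(\pi,\rho)$.

**Definition 1.** A designer *pays* $u:\mathcal H\to\mathbb R$ if there is a reporting rule $\rho$ such that, in every environment and for every $n$:

- **(a)** $V_n^\sigma\le u(D_n^\sigma)$ for every talking policy $\sigma$;
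- **(b)** for every policy $\pi$, the pair $(\pi,\rho)$ is admissible and $V_n^{(\pi,\rho)}=u(D_n^\pi)$.

Suppose the expectation of $u$ represents the goal. Then $\rho$ is an optimal way to talk, whatever the agent does in the environment, and

$$\pi_1\succsim_g\pi_2\iff V_n^{(\pi_1,\rho)}\ge V_n^{(\pi_2,\rho)}\ \text{ for all large }n .$$

This is the reward hypothesis as Bowling et al. formulate it. Condition (a) also rules out gains from manipulating the designer. A talking policy that is within some margin of the best expected reward at time $n$ is within the same margin of the best expected utility.

## 3 Rationality Axioms

The vNM axioms require the following for all $A,B,C\in\Delta(\mathcal H)$.

**Axiom 1 (Completeness).** $A\succsim B$ or $B\succsim A$.

**Axiom 2 (Transitivity).** If $A\succsim B$ and $B\succsim C$, then $A\succsim C$.

**Axiom 3 (Independence).** For $p\in(0,1)$, $A\succsim B$ exactly when $pA+(1-p)C\succsim pB+(1-p)C$.

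**Axiom 4 (Continuity).** If $A\succsim B\succsim C$, then $pA+(1-p)C\sim B$ for some $p\in[0,1]$.

Call $u:\mathcal H\to\mathbb R$ a *utility* for $\succsim$ if $u(\varepsilon)=0$ and $A\succsim B\iff u(A)\ge u(B)$.

**Theorem 3.1 (von Neumann & Morgenstern, 1953).** *A goal satisfies Axioms 1–4 if and only if it has a utility. The utility is unique up to a positive factor.*

## 4 A New Axiom: Bounded Loss

An agent can always stay silent, and a silent agent loses only a bounded amount on each transition. A bounded designer therefore cannot threaten arbitrarily large losses. Our axiom states this limit in terms of preferences.

**Axiom 5 (Bounded Loss).** There are $A,B\in\Delta(\mathcal H)$ and $p\in(0,1)$ such that, for all $h\in\mathcal H$ and $t\in\mathcal T$,

$$p\,(h\cdot t)+(1-p)A\ \succsim\ p\,h+(1-p)B .$$

One fixed compensation, the exchange of $B$ for $A$, makes up for any single transition.

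Under Axioms 1–4, Bounded Loss is equivalent to

$$\inf_{h,t}\ \big(u(h\cdot t)-u(h)\big)>-\infty. \tag{1}$$

Indeed, the axiom reads $u(h\cdot t)-u(h)\ge-\frac{1-p}{p}\big(u(A)-u(B)\big)$. Conversely, given (1), take $A\succ B$ and $p$ small; if no such pair exists, the axiom holds trivially.

Every bounded utility satisfies (1). So does every goal covered by the Markov Reward Theorem. The axiom does not restrict how the value of a transition depends on the past.

We can now state the main result. Proofs are in the Appendix.

**Theorem 4.1 (Bounded Designer Theorem).** *Under Assumptions 1 and 2, a goal satisfies Axioms 1–4 and Bounded Loss if and only if it has a utility that is paid by a bounded designer.*

*Whatever the goal and the set $\mathcal T$, the designer can be taken to have fewer than $2^{20}$ states, nine messages, two replies, and rewards in $\{-1,0,1\}$.*

The goal enters this designer through five real parameters, which set the biases of its coins. Real parameters are unavoidable, since there are uncountably many goals. They are fixed in advance and record nothing about the history. They can also be removed whenever the goal has a finite description. Call $u$ *computable* if an algorithm approximates $u(h)$ to any requested precision.

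**Theorem 4.2 (Fair Coins).** *Under Assumptions 1 and 2, if a computable utility satisfies (1), then a positive multiple of it is paid by a bounded designer whose probabilities are dyadic rationals and whose rewards are integers. The number of states depends on the algorithm for the utility.*

The following example gives the first step of both proofs.

**Example (a bet on the past).** Encode the history as a number $x(h)\in[0,1]$, with one digit per transition. Without knowing $x(h)$, a designer can maintain a bit that equals $1$ with probability exactly $x(h)$. Let it keep two independent secret bits $Z_1,Z_2$ of this kind. Suppose it wishes to pay $v(h)>0$. If the agent asserts that the history was $h'$, consider the payment

$$v(h')\Big(1-\tfrac1\eta\,\big(Z_1-x(h')\big)\big(Z_2-x(h')\big)\Big).$$

Its expectation is $v(h')\big(1-(x(h)-x(h'))^2/\eta\big)$. If $\eta$ is small enough, depending on $h'$, this is $v(h)$ when the assertion is true and negative when it is false.

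A bounded designer cannot hold $h'$, look up $v(h')$, or pay such large stakes at once. Most of the proof builds a finite-state device, the *teller*, through which the agent can place these bets and no other profitable ones.

The example uses both secrecy and messages. Neither can be dropped.

**Proposition 4.3.** *Suppose a designer with $N$ states pays $u$, and that it either accepts no messages or reveals its new state in every reply. Then the functions $g\mapsto u(h\cdot g)-u(h)$, for nonempty $h$, span a space of dimension at most $N$.*

The first case includes finite-state reward machines with transition-dependent discounts. A discount of $\gamma$ can be simulated by moving, with probability $1-\gamma$, to an absorbing state that pays nothing.

## 5 Discounted Goals and Visible Rewards

The designer of Theorem 4.1 gives many rewards during a conversation. An agent that could react to them would learn about the secret bits. For discounted goals we can avoid this entirely.

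Let $r:\mathcal H\to[0,1]$ be any function of the history, let $h_n$ denote the first $n$ transitions, and put

$$J(\pi)=\mathbb E\Big[\sum_{n\ge1}\gamma^{n-1}r(h_n)\ \Big|\ \pi,e\Big].$$

An *episodic designer* is a bounded designer used as follows. It reads transitions with no messages, replies or rewards. After each transition the episode ends with a fixed probability $1-\beta>0$, independently of everything else. One conversation follows. It contains at most one nonzero reward, which ends it. The agent may see all rewards.

Let $R(\pi)$ be the supremum of the expected reward, over all ways of talking, when the agent acts by $\pi$. The designer *pays* $(r,\gamma)$ if there are constants $c>0$ and $c'$ with $R(\pi)=cJ(\pi)+c'$ for every environment and policy.

**Theorem 5.1 (Single Reward Theorem).** *Let $|\mathcal T|\ge2$, $\gamma\in[\frac12,1)$, and $d=\ln|\mathcal T|/\ln(1/\gamma)$.*

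1. *For every $r:\mathcal H\to[0,1]$, some episodic designer with $O(d^4)$ states and rewards in $\{-1,0,1\}$ pays $(r,\gamma)$. It uses $\beta=\sqrt\gamma$, and the supremum defining $R(\pi)$ is attained.*
2. *There is a computable $r:\mathcal H\to\{0,1\}$ for which every episodic designer that pays $(r,\gamma)$ has at least $d/2$ states.*

In the worst case, then, $\Theta(\log d)$ bits are necessary and sufficient as $d$ grows. For fixed $\mathcal T$, the quantity $d$ is of the order of the horizon $1/(1-\gamma)$.

## 6 History and Related Work

### 6.1 Axioms for Reward

The axiomatic study of reward was developed by Pitis (2019), Shakerinava & Ravanbakhsh (2022) and Bowling et al. (2023), alongside the expressivity results of Abel et al. (2021). Later work treats lexicographic rewards (Shakerinava et al., 2025) and history-dependent recursive preferences (Haskell, 2026). Abel & Ho (2026) survey the area.

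Reward machines (Toro Icarte et al., 2022) and the constructions of Abel et al. (2022) give the designer a finite memory that it maintains by itself. The first case of Proposition 4.3 is the classical rank bound for stochastic automata (Carlyle & Paz, 1971) applied to such designers. Xu (2026) uses a related finite-rank condition for evaluations of reward streams. Bergemann et al. (2026) treat rewards and an agent's reports as a problem of mechanism design.

### 6.2 Verifiers with Finite Memory

Our construction borrows several ideas.

- The bit whose probability spells out its input is due to Rabin (1963). So is the packing argument that we adapt for our lower bound.
- The bet is a quadratic scoring rule (Brier, 1950). Azar & Micali (2012) used such rules to delegate computation to a prover who maximizes reward.
- Comparing unary numbers through repeated rare events is due to Freivalds (1981). Condon & Lipton (1989) used this method to check counter machines with a finite-state verifier, and Appendix C follows their approach.
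- Dwork & Stockmeyer (1992) showed that private coins add power to finite-state verifiers. Dimitrijevs & Yakaryılmaz (2018) use real coin biases to encode arbitrary languages.

The finite-state verifiers in this literature decide membership in a language, with some error, and typically reread their input many times. Our designer sees the history once. The distributions of its state after two different histories can be arbitrarily close, so it cannot reliably detect a false account. It must nevertheless pay a prescribed real amount, exactly in expectation, after every history. Our contribution is to show that this can be done, and to identify the goals for which it can.

## 7 Challenges to the Reward Hypothesis

We now return to goals that have been raised against the hypothesis.

### 7.1 Hyperbolic Discounting and Fairness

Hyperbolic discounting gives $u(t_1\cdots t_n)=\sum_i r(t_i)/i$. A simple fairness goal takes $u(h)$ to be the smaller of the counts of two transitions $s$ and $t$ in $h$. Both have bounded increments and are covered by Theorem 4.1.

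Neither has finite dimension in the sense of Proposition 4.3. For the first, if $r(t)\ne0$, the increments along $t,t,\dots$ give the matrix $\big(r(t)/(i+j)\big)_{i,j\ge1}$. For the second, $u(s^it^j)-u(s^i)=\min(i,j)$. Both matrices have infinite rank.

### 7.2 Constraints and Risk

Constrained objectives can violate Independence and Continuity (Bowling et al., 2023), and many risk-sensitive objectives violate Independence. Zahavy et al. (2021) reach concave objectives by adjusting a real-valued reward vector as the agent learns. If episodes are repeated, a fixed finite-state designer can do the job, and concavity is not needed.

Call an environment *$\ell$-episodic* if it restarts every $\ell$ transitions, applying the same rule to the history of the current episode.

**Corollary 7.1.** *Let $U:\Delta(\mathcal H_\ell)\to\mathbb R$ be bounded and upper semicontinuous. Under Assumptions 1 and 2, there are a designer as in Theorem 4.1, a reporting rule $\rho$ and a constant $c>0$ such that, in every $\ell$-episodic environment:*

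1. *an agent that repeats $\pi$ in every episode and reports by $\rho$ has $V_n\to c\,U(D^\pi_\ell)$;*
2. *every talking policy has $\limsup_n V_n^\sigma\le c\max_\pi U(D_\ell^\pi)$.*

Mean–variance objectives and conditional value at risk are continuous, so they are covered. To maximize the expectation of a return $G_1$ subject to $\mathbb E\,G_2\ge0$, take $U(A)=G_1(A)-C\cdot\mathbf 1[G_2(A)<0]$, with $C$ larger than the range of $G_1$. This function is upper semicontinuous. It involves no Lagrange multiplier and does not depend on the environment.

## 8 Conclusion

For a bounded designer with a secret state, facing an agent that can talk but does not condition on past rewards, the reward hypothesis holds exactly for the vNM goals with bounded loss. In this setting, limited memory gives no reason to impose a temporal axiom. For discounted sums of bounded rewards, one visible reward suffices, with a number of bits logarithmic in the horizon.

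Two questions remain open. Our conversations end almost surely but are enormously long, and we do not know the best trade-off between their length and the designer's memory. We also do not know exactly which undiscounted goals can be paid when the agent reacts to each reward as it arrives.

---

# Appendix

## A The Audit

This section builds the mechanism behind Theorems 4.1 and 5.1. Fix an integer $b\ge1$ and put $m=4b$. Let $\Sigma=\mathcal T\cup\{\star\}$, where $\star$ is a new letter. Let $K$ be the least power of two with $K\ge|\mathcal T|+3$. For $s\in\Sigma^*$ put

$$\eta_s=\frac{1}{2b}\,K^{-2|s|/b-6}.$$

### A.1 The Fingerprint

**Lemma A.1.** *There is a random machine with $bm$ states that, after reading $s\in\Sigma^*$, holds a secret $z\in\{1,\dots,m\}$ whose law $P_s$ has the following property. For each $s$ there is $a_s\in\mathbb R^m$ with*

$$\|a_s\|_\infty\le 2/\eta_s,\qquad \langle P_s,a_s\rangle=1,\qquad \langle P_{s'},a_s\rangle\le-1\ \text{ for all } s'\ne s .$$

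*Proof.* Give the letters distinct digits $\operatorname{dig}(\lambda)\in\{1,\dots,K-2\}$. Put $x(\varepsilon)=0$ and $x(s\lambda)=(\operatorname{dig}(\lambda)+x(s))/K$.

Consider a bit that starts at $0$. On reading $\lambda$, it is kept with probability $1/K$, set to $1$ with probability $\operatorname{dig}(\lambda)/K$, and set to $0$ otherwise. After $s$, it equals $1$ with probability $x(s)$.

The base-$K$ expansion of $x(s)$ lists the digits of $s$ in reverse, followed by zeros. If $s'\ne s$, the two expansions first differ in one of the first $|s|+1$ places. Later digits are at most $K-2$, so they cancel at most $(K-2)/(K-1)$ of a unit in that place. Hence

$$|x(s')-x(s)|\ge K^{-|s|-2}. \tag{2}$$

Let $s^{(i)}$ be the subsequence of $s$ at positions congruent to $i$ modulo $b$. The machine counts positions modulo $b$, draws $i$ uniformly at the start, and runs two independent bits $Z_1,Z_2$ on $s^{(i)}$. Its secret is $z=(i,Z_1,Z_2)$. Define

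$$S_s(z)=\big(Z_1-x(s^{(i)})\big)\big(Z_2-x(s^{(i)})\big).$$

Then $|S_s|\le1$, and

$$\langle P_{s'},S_s\rangle=\frac1b\sum_i\big(x(s'^{(i)})-x(s^{(i)})\big)^2 .$$

This is $0$ when $s'=s$. Otherwise $s'^{(i)}\ne s^{(i)}$ for some $i$. Since $|s^{(i)}|\le|s|/b+1$, inequality (2) shows that the expression is at least $2\eta_s$. Take $a_s=1-S_s/\eta_s$. ∎

### A.2 The Teller

The teller has parameters $\theta=(\theta_0,\dots,\theta_m)\in[-1,1]^{m+1}$, and is given a secret $z\in\{1,\dots,m\}$. Its messages are $\mathtt a,\mathtt c,\mathtt d_0,\dots,\mathtt d_m$, a separator $/$, and an end mark $!$.

A *claim* is a word

$$w=\mathtt a^{N_0}/\,\mathtt a^{N_1}/\cdots/\,\mathtt a^{N_{L-1}}/\,\mathtt c^{N_L}\,\mathtt d_0^{M_0}\mathtt d_1^{M_1}\cdots\mathtt d_m^{M_m}\,!$$

with $L\ge1$, $N_0=1$, all $N_j\ge1$, all $M_k\ge0$, and $M_0$ odd. The teller checks this format with $m+7$ states. A symbol that breaks the format closes the teller with no payment. A closed teller pays nothing more.

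Put $\Lambda=4(m+1)^2$, $\kappa=\Lambda^{-5}$ and $\operatorname{ch}(y)=\frac12(\Lambda^y+\Lambda^{-y})$. For a claim $w$, define $y_k=N_L\theta_k-M_k$ for $0\le k\le m$, and

$$W_k=\Lambda^{y_k}\quad(1\le k\le m),\qquad W_0=\Big(\prod_{j=1}^L\operatorname{ch}(N_j-4N_{j-1})\Big)\cdot\frac1{m+1}\sum_{p=0}^m\operatorname{ch}(2y_p).$$

**Reading a claim.** For each claim, the teller draws $k\in\{0,\dots,m\}$ uniformly and raises a flag. The flag survives each symbol independently with probability $\kappa\Lambda^{X}$, where the exponent $X$ is set as follows.

- If $k\ge1$, then $X=\theta_k$ on $\mathtt c$, $X=-1$ on $\mathtt d_k$, and $X=0$ on other symbols.
- If $k=0$, the teller also draws a uniform index $p\in\{0,\dots,m\}$ and independent uniform signs $\tau,\xi_1,\xi_2,\dots$, and sets $\xi_0=0$. Then $X=\xi_j-4\xi_{j+1}$ on the block $\mathtt a^{N_j}$, $X=\xi_L+2\tau\theta_p$ on $\mathtt c$, $X=-2\tau$ on $\mathtt d_p$, and $X=0$ on other symbols.

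Always $X\le5$, so these are probabilities. The signs $\xi_j$ are drawn as needed, and only two are stored at a time.

The exponents sum to $y_k$ in the first case. In the second they sum to $\sum_{j=1}^L\xi_j(N_j-4N_{j-1})+2\tau y_p$. Averaging over $p$ and the signs shows that, given $k$, the flag survives the whole claim with probability $\kappa^{|w|}W_k$.

If the flag survives, the teller pays $+1$ when $k=z$ and $-1$ when $k=0$. In every other case it pays $0$. Given $z$, the expected payment for the claim is therefore

$$\frac{\kappa^{|w|}}{m+1}\,(W_z-W_0). \tag{3}$$

**Closing.** After a claim, the teller either closes or accepts another claim, using fresh coins. Its replies announce closing and nothing else. It has two modes. In each, we write (3) as $q(w)\alpha_z(w)$, where $q(w)>0$ is the probability of closing.

- In the *single* mode, the teller closes exactly when the flag survives, so it gives at most one nonzero reward. Here
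$$q(w)=\frac{\kappa^{|w|}}{m+1}\sum_{k=0}^mW_k,\qquad \alpha_z(w)=\frac{W_z-W_0}{\sum_{k=0}^m W_k}.$$
- In the *repeated* mode, it closes exactly when a second, independent flag survives. That flag survives each symbol with probability $\kappa/2$. Here
$$q(w)=(\kappa/2)^{|w|},\qquad \alpha_z(w)=\frac{2^{|w|}}{m+1}\,(W_z-W_0).$$

The teller has $O(m^2)$ states, and its replies never depend on $z$. The vectors $\alpha(w)\in\mathbb R^m$ of the two modes are positive multiples of each other.

Call a claim *valid* if $N_j=4^j$ for all $j$ and $|y_k|<\frac12$ for all $0\le k\le m$.

**Lemma A.2.**

1. *If $w$ is not valid, then $\alpha(w)\le0$ in every coordinate.*
2. *There is $\delta>0$, depending only on $m$, with the following property. Let $N_j=4^j$ for all $j$, let $y_0=0$, and let $(y_1,\dots,y_m)$ range over $(-\frac12,\frac12)^m$. Then each of the vectors $(W_z-W_0)_z$ and $\big((W_z-W_0)/\sum_kW_k\big)_z$ takes every value in $[-\delta,\delta]^m$.*
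3. *Suppose the secret has law $P$ and is independent of the coins of the agent and the teller. If $f\ge0$ and $\langle P,\alpha(w)\rangle\le f$ for all claims $w$, then every admissible way of talking earns at most $f$ in expectation. Repeating one claim $w$ until the teller closes earns exactly $\langle P,\alpha(w)\rangle$.*

*Proof.* (1) Let $Y=\max_{0\le k\le m}|y_k|$, and let $\Pi\ge1$ be the product in the definition of $W_0$. Then $W_z\le\Lambda^Y$ and $W_0\ge\Pi\Lambda^{2Y}/(2(m+1))$. So it suffices to show that $\Pi\Lambda^Y\ge2(m+1)$. If $Y\ge\frac12$, this holds because $\Lambda^{1/2}=2(m+1)$. If some $N_j\ne4N_{j-1}$, it holds because $\Pi\ge\Lambda/2$.

(2) At $y=0$, every $W_k$ equals $1$ and the gradient of $W_0$ vanishes. Both maps therefore vanish at $0$. Their derivatives there are $(\ln\Lambda)I$ and $(\ln\Lambda)I/(m+1)$. Apply the inverse function theorem.

(3) Let $C_i$ be the event that the agent completes an $i$th claim with the teller open, and call that claim $w_i$. The pair $(C_i,w_i)$ is independent of the secret and of the coins used on that claim, because no earlier reply depends on them. Admissibility allows us to sum expectations term by term. By (3), the expected total is

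$$\sum_i\mathbb E\big[\mathbf 1_{C_i}\,q(w_i)\langle P,\alpha(w_i)\rangle\big]\ \le\ f\sum_i\mathbb E\big[\mathbf 1_{C_i}\,q(w_i)\big]\ \le\ f .$$

The last step holds because the sum is the probability that some claim closes the teller. If one claim is repeated, the number of repetitions is geometric and that probability is $1$. ∎

### A.3 Choosing the Biases

An *audit* after a nonempty history $h$ proceeds as follows. The designer copies the state of the fingerprint machine. On each message it tosses a fair coin and announces the result. On heads it feeds $\star$ to the copy. On the first tails it opens the teller with the copy's secret.

With probability $2^{-j-1}$ there are $j$ heads, and the secret then has law $P_s$ for $s=h\star^j$. A *small* audit always uses the single mode. A *large* audit uses the repeated mode if $j=0$ and the single mode otherwise.

Finitely many parameters can match infinitely many prescribed bets only approximately. The purpose of the coin tosses is to let the bet for $h\star^{j+1}$ correct the error left by the bets for $h,\dots,h\star^j$.

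**Lemma A.3.** *Let $v$ be any positive function on nonempty histories. There is $\theta$ such that, in the large audit after any $h$, no admissible way of talking earns more than $v(h)$ in expectation, and one earns exactly $v(h)$. The same holds for the small audit if $v(h)\le\delta\eta_h/4$ for all $h$.*

*Proof.* List the strings $h\star^j$ as $s_1,s_2,\dots$, with $h\star^j$ before $h\star^{j+1}$. We construct:

- integers $0=L_0<L_1<\cdots$;
- for each $s=s_i$, a claim $w_s$ with $L=L_i$ and $N_l=4^l$ for all $l$;
- nested closed cubes $\Theta_0\supseteq\Theta_1\supseteq\cdots$ of positive radius, whose centers $\theta^i$ satisfy $\theta^i_0=\sum_{l=1}^i4^{-L_l}$.

Let $\alpha^s(\theta)$ be the vector $\alpha(w_s)$ under parameters $\theta$, in the mode that the audit uses at $s$. For $s=h\star^j$, put

$$f_s(\theta)=\langle P_s,\alpha^s(\theta)\rangle,\qquad E_s(\theta)=v(h)-\sum_{l=0}^{j}2^{-l-1}f_{h\star^l}(\theta).$$

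These functions are continuous in $\theta$. For $s=s_i=h\star^j$, we will ensure that throughout $\Theta_i$:

- **(i)** $w_s$ is valid;
- **(ii)** $f_s(\theta)>0$, and $\langle P_{s'},\alpha^s(\theta)\rangle<0$ for all $s'\ne s$;
- **(iii)** $0<E_s(\theta)<2^{-j-3}\delta\eta_{s\star}$.

Start with $\theta^0=(0,\frac12,\dots,\frac12)$ and the cube of radius $\frac12$ around it.

*Choosing the value at step $i$.* Let $s=s_i=h\star^j$. Let $E^-$ be the constant $v(h)$ if $j=0$, and the function $E_{h\star^{j-1}}$ otherwise. Since $E^-(\theta^{i-1})>0$, we can choose $\phi>0$ with

$$0<E^-(\theta^{i-1})-2^{-j-1}\phi<2^{-j-3}\delta\eta_{s\star}. \tag{4}$$

If the audit uses the single mode at $s$, then $\phi<2^{j+1}E^-(\theta^{i-1})\le\delta\eta_s/2$. This follows from (iii) when $j\ge1$, and from the hypothesis on $v$ when $j=0$. In that mode we therefore have $\|\phi a_s\|_\infty\le\delta$.

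*Choosing the claim.* Take $L_i>L_{i-1}$ large and put $N=4^{L_i}$. Let $M_0=N\theta_0^{i-1}+1$, which is an odd integer. For $k\ge1$, let $M_k$ be an integer nearest to $N\theta^{i-1}_k$. This defines $w_s$.

By Lemma A.2(2), there are $y_1,\dots,y_m\in(-\frac12,\frac12)$ that, together with $y_0=0$, give $\alpha(w_s)=\phi a_s$. In the single mode this uses the bound just proved. In the repeated mode it requires $(m+1)2^{-|w_s|}\|\phi a_s\|_\infty\le\delta$, which holds for large $L_i$.

Set $\theta^i_k=(M_k+y_k)/N$ for all $k$. Then $\theta^i_0=\theta_0^{i-1}+4^{-L_i}$ and $\|\theta^i-\theta^{i-1}\|_\infty\le4^{-L_i}$. So for large $L_i$, the point $\theta^i$ is interior to $\Theta_{i-1}$, and (4) still holds with $\theta^i$ in place of $\theta^{i-1}$. Since $f_s(\theta^i)=\phi$, conditions (i) and (iii) hold at $\theta^i$.

*Choosing the cube.* Take $\Theta_i\subseteq\Theta_{i-1}$, centered at $\theta^i$, so small that (i), (iii) and $\|\alpha^s(\theta)-\phi a_s\|_\infty<\phi$ hold throughout it. By Lemma A.1, the last inequality gives (ii). This completes step $i$.

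*The limit.* The centers converge to a point $\theta$ that lies in every cube, and $\theta_0=\sum_{i\ge1}4^{-L_i}$. We claim that under $\theta$ the only valid claims are the $w_s$.

For any $L\ge1$, the fractional part of $4^L\theta_0$ is at most $\frac13$. Its integer part is odd exactly when $L$ is one of the $L_i$. A valid claim has $M_0$ odd and $|4^L\theta_0-M_0|<\frac12$, so it has $L=L_i$ for some $i$. Each $M_k$ is then the unique integer at distance less than $\frac12$ from $4^L\theta_k$. By (i), the claim is $w_{s_i}$.

Now suppose the teller opens at $s$. Invalid claims have $\langle P_s,\alpha(w)\rangle\le0$ by Lemma A.2(1). The claims $w_{s'}$ with $s'\ne s$ have $\langle P_s,\alpha(w_{s'})\rangle<0$ by (ii), since this sign does not depend on the mode. By Lemma A.2(3), the agent earns at most $f_s(\theta)$, and earns exactly this by repeating $w_s$. Leaving before the teller opens earns $0$. The best expected total is therefore $\sum_j2^{-j-1}f_{h\star^j}(\theta)$, which equals $v(h)$ by (iii).

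This best way of talking is admissible. It ends almost surely. For $j=0$ it makes a geometric number of claims, and for $j\ge1$ it receives at most one nonzero reward. ∎

## B Proof of the Bounded Designer Theorem

**The axioms are necessary.** Suppose a designer pays a utility $u$. Axioms 1–4 hold by Theorem 3.1.

Let $R_{\max}$ be the designer's largest absolute reward. Given $h\in\mathcal H_n$ and $t\in\mathcal T$, take an environment and a policy that produce $h\cdot t$ with certainty. Let $\sigma$ report by $\rho$ during $h$ and stay silent afterwards. Conditions (a) and (b) give

$$u(h\cdot t)\ \ge\ V^\sigma_{n+1}\ \ge\ u(h)-R_{\max}.$$

This is (1).

**The axioms are sufficient.** By Theorem 3.1 and (1), we can scale the utility so that

$$v(h\cdot t):=1+u(h\cdot t)-u(h)>0\quad\text{for all }h,t.$$

Take $b=1$, and take $\theta$ from Lemma A.3 for the large audit. On each transition, the designer gives reward $-1$, updates its fingerprint, abandons any unfinished audit, and starts a new one.

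Audits alter only the copy of the fingerprint. No reply depends on the coins used to update the fingerprint or its copy, and so no observation, action or message depends on them either. Hence, given everything the agent has seen when the $i$th audit starts, the secret has law $P_{h_i}$. Lemma A.3 therefore applies conditionally on that information. For every talking policy,

$$V_n^\sigma\le\sum_{i=1}^n\mathbb E\big[-1+v(h_i)\big]=\mathbb E\,u(h_n)=u(D_n^\sigma).$$

Let $\rho$ talk as in Lemma A.3 in every audit. This gives equality. It is admissible because there are finitely many histories of each length.

It remains to count states. With $m=4$, the designer stores the following.

| Component | Values |
|---|---|
| Fingerprint | 4 |
| Copy of the fingerprint | 4 |
| Phase: tossing with no heads yet, tossing after heads, open in either mode, or closed | 5 |
| Format check | 11 |
| The index $k\ge1$, or $k=0$ together with $(p,\tau)$ | 14 |
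| Two consecutive signs | 6 |
| Two flags | 4 |

The product is $295{,}680<2^{20}$. There are $m+5=9$ messages. Two replies suffice, with one of them marking tails or closing. ∎

## C Proof of the Fair Coins Theorem

We use a standard consequence of the simulation of Turing machines by counter machines (Minsky, 1967). *For every computably enumerable set of words, there is a nondeterministic machine with finite control, finitely many counters and a write-only output tape whose halting runs from zero counters print exactly that set.* Each instruction changes at most one counter, by one, and may test a counter for zero.

Define $v$ as in Appendix B, using a rational scale factor. Keep the fingerprint with $b=1$ and the coin tosses of the audit; their probabilities are dyadic. We replace only the teller.

**The bets.** Strict inequalities between computable reals can be confirmed in finite time. By search, we can therefore compute positive dyadic numbers $f_s$ such that, for all $h$ and $j$,

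$$0<v(h)-\sum_{l=0}^j2^{-l-1}f_{h\star^l}<2^{-j-3}\eta_{h\star^{j+1}} .$$

Then $\sum_j2^{-j-1}f_{h\star^j}=v(h)$. The vector $f_sa_s$ has dyadic entries. When $j\ge1$, we have $f_s<\eta_s/2$, and so $\|f_sa_s\|_\infty<1$.

Let $Q_0$ be the largest power of two with $Q_0\le\frac12$ and $Q_0\|f_sa_s\|_\infty<1$. For $z=1,\dots,4$, let $Q_z=\frac12\big(1+Q_0f_sa_s(z)\big)$. All five numbers lie in $(0,1)$ and have finite binary expansions. As $s$ varies, the lists $(Q_0,\dots,Q_4)$ form a computably enumerable set. Fix a counter machine that prints it.

**Checking a run.** A claim is now a transcript of a halting run. For each step it gives the instruction and then the counters, in unary, to which that instruction is applied. Finitely many states check the initial counters, the control flow, the zero tests and the format of the output. Any failure closes the teller with no payment.

What remains is one equation for each step and counter:

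$$E:=(\text{new value})-(\text{old value})-(\text{increment})=0 .$$

The teller draws an independent uniform sign for each equation, storing at most two signs per counter at a time. As in Section A.2, a flag survives each symbol with probability $\frac1{16}4^X$, with these exponents:

- On a unary symbol, $X$ is the sign of the equation in which the symbol counts toward the new value, minus the sign of the equation in which it counts toward the old value. An absent equation contributes $0$.
- On an instruction, $X$ is minus its increment times the sign of the corresponding equation.
- On separators, $X=0$.

The flag survives the claim with probability $16^{-|w|}\Pi$, where $\Pi=\prod_E\frac12(4^E+4^{-E})$. For a true run $\Pi=1$. For any other claim $\Pi\ge\frac{17}8$.

**Paying.** A second, independent flag survives with probability $16^{-|w|}$. For each printed number $Q_k$, the teller also draws a bit $B_k$ with mean $Q_k$. To do so, it tosses a fair coin at each digit and keeps the digit at the first heads, or $0$ if there is none.

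At the end of the claim, the teller pays $2B_z$ if the second flag survived, and subtracts $1$ if the first flag survived. It closes when the second flag survived and $B_0=1$.

The closing probability is $q(w)=16^{-|w|}Q_0$, and closing does not depend on the secret. Given $z$, the expected payment is $16^{-|w|}(2Q_z-\Pi)$. This is negative for a false run. For a true run that prints the list of $s'$, it equals $q(w)f_{s'}a_{s'}(z)$.

Suppose the teller opens at $s$. By Lemma A.1, every claim earns at most $q(w)f_s$ in expectation, with equality for a true run that prints the list of $s$. The argument of Lemma A.2(3) shows that the best total is $f_s$, attained by repeating that run.

The expected sum of absolute rewards is then at most $3/Q_0$, which is $6$ whenever $j\ge1$. So this way of talking is admissible, and the audit after $h$ is worth exactly $v(h)$. The rest of the proof is as in Appendix B. ∎

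## D Proof of Proposition 4.3

Let a nonempty history $h$ occur with certainty while the agent reports by $\rho$. Let $p_h$ be the law of the designer's state after the last conversation. For a state $q$ and a sequence $g$ of transitions, let $F_q(g)$ be the supremum of the expected reward collected along $g$ from $q$, over admissible ways of talking. Silence shows that $F_q(g)>-\infty$. We show that

$$u(h\cdot g)-u(h)=\sum_{q:\,p_h(q)>0}p_h(q)F_q(g). \tag{5}$$

If there are no messages, the agent has no choice in how it talks, and (5) follows from condition (b).

Suppose instead that the state is revealed. Reporting by $\rho$ throughout $h\cdot g$ gives "$\le$" by condition (b). The agent may also report by $\rho$ during $h$, observe $q$, and switch to any way of talking chosen for $q$. Condition (a) then gives "$\ge$".

In particular, every $F_q$ that appears in (5) is finite. These at most $N$ functions span all the functions $g\mapsto u(h\cdot g)-u(h)$. ∎

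## E Proof of the Single Reward Theorem

**Upper bound.** Put $\beta=\sqrt\gamma$ and $b=\lceil4\ln K/\ln(1/\gamma)\rceil$. Then $b=O(d)$ and $K^{-2/b}\ge\beta$. For $h\in\mathcal H_n$, let

$$v(h)=c_0\,\beta^{n-1}\big(1+r(h)\big),\qquad c_0=\frac{\delta\beta K^{-6}}{16\,b}.$$

Then $0<v(h)\le\delta K^{-6}\beta^n/(8b)\le\delta\eta_h/4$.

The designer maintains the fingerprint during the episode, and then runs the small audit of Lemma A.3. There is only one audit, so no copy is needed, and the number of states is $O(bm\cdot m^2)=O(d^4)$. The only possible nonzero reward closes the teller, so seeing the rewards tells the agent nothing it can use.

The episode has length $n$ with probability $(1-\beta)\beta^{n-1}$. Hence

$$R(\pi)=\sum_{n\ge1}(1-\beta)\beta^{n-1}\,\mathbb E\,v(h_n)=c_0(1-\beta)\Big(J(\pi)+\frac1{1-\gamma}\Big),$$

and Lemma A.3 shows that this value is attained.

**Lower bound.** Let $r(g)=1$ if $|g|\ge2$ is a power of two and the two halves of $g$ are equal. Let $r(g)=0$ otherwise. Suppose an episodic designer with $N$ states and largest absolute reward $R_{\max}$ pays $(r,\gamma)$.

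Let $p_h$ be the law of its state after $h$. Let $G(p)$ be the supremum of the expected reward in a conversation that starts with state law $p$. Since there is at most one nonzero reward, the supremum may be taken over conversations of bounded length. So $G$ is a supremum of linear functions with coefficients in $[-R_{\max},R_{\max}]$, and is $R_{\max}$-Lipschitz in the $\ell_1$ norm.

Any infinite history $x$ is produced with certainty by some environment and policy. For these, write $R(x)$ and $J(x)$. Then

$$R(x)=\sum_{i\ge1}(1-\beta)\beta^{i-1}G(p_{x_1\cdots x_i}).$$

Let $n$ be a power of two and let $h\ne h'$ lie in $\mathcal H_n$. Choose infinite histories $x$ and $x'$ that begin with $h$ and $h'$, respectively. In the combination below, the terms with $i\le n$ cancel. Reading the same transitions cannot increase the $\ell_1$ distance between two state laws. Therefore

$$\big|R(hx)-R(hx')-R(h'x)+R(h'x')\big|\le2R_{\max}\|p_h-p_{h'}\|_1 .$$

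The left side is $c$ times the absolute value of the same combination of values of $J$. In that combination, lengths up to $n$ cancel, length $2n$ contributes $2\gamma^{2n-1}$, and all other nonzero terms have length at least $4n$. It is therefore at least $2\gamma^{2n-1}-2\gamma^{4n-1}/(1-\gamma)$, which exceeds $\gamma^{2n}$ for large $n$.

So the $|\mathcal T|^n$ points $p_h$ are pairwise at distance at least $\zeta=c\gamma^{2n}/(2R_{\max})$ in the $\ell_1$ unit ball of $\mathbb R^N$. Comparing volumes gives $|\mathcal T|^n\le(1+2/\zeta)^N$. Taking logarithms, dividing by $n$ and letting $n\to\infty$ gives $\ln|\mathcal T|\le2N\ln(1/\gamma)$. That is, $N\ge d/2$. ∎

## F Proof of Corollary 7.1

Suppose $h$ contains $k\ge1$ complete episodes, with empirical distribution $\hat A_k\in\Delta(\mathcal H_\ell)$. Put

$$u(h)=\max\{U(A):\|A-\hat A_k\|_2\le k^{-1/4}\},$$

and put $u(h)=0$ if $k=0$. This function is bounded. By Theorems 3.1 and 4.1, a designer pays $cu$ for some $c>0$.

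Fix an $\ell$-episodic environment, and let $\mathcal D$ be the set of all $D_\ell^\pi$. It consists of the distributions under which each observation has the conditional law that the environment prescribes. These are linear conditions, so $\mathcal D$ is convex and compact.

Under any talking policy, the conditional law $A_i$ of episode $i$, given the earlier episodes, lies in $\mathcal D$. So does the average $\bar A_k=\frac1k\sum_{i\le k}A_i$. The vector $\hat A_k-\bar A_k$ is an average of $k$ martingale differences, each with expected squared norm at most $1$. By Markov's inequality,

$$\Pr\big[\|\hat A_k-\bar A_k\|_2>k^{-1/4}\big]\le k^{-1/2}.$$

Outside this event,

$$U(\bar A_k)\ \le\ u(h)\ \le\ \max\{U(A):\|A-\bar A_k\|_2\le2k^{-1/4}\}.$$

The upper bound is at most the maximum of $U$ within distance $2k^{-1/4}$ of $\mathcal D$. By upper semicontinuity and compactness, that maximum tends to $\max_{\mathcal D}U$. Since $u$ is bounded, condition (a) gives part 2.

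If the agent repeats $\pi$, then $\bar A_k=D^\pi_\ell$ for all $k$, and both bounds tend to $U(D_\ell^\pi)$. Condition (b) gives part 1. ∎
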